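\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Finding Balanced Exclusive Bilateral Exchanges in Networks:\\
A Dichotomy in Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine for which smooth, increasing and concave utilities of money the actors in a network can find balanced exclusive exchanges. These are pair-wise stable exchanges in which every pair follows the Nash bargaining solution, given the outside options that the network offers. We take a stable matching as given and assume bounded stakes. When money passes between partners at par, the dividing line is the monotonicity of absolute risk aversion. If it is nondecreasing for every actor, then damped local renegotiation converges from every stable start. A recent algorithm for discounted games then also yields an $\varepsilon$-balanced outcome in time polynomial in the input size and $\log(1/\varepsilon)$. For every other such utility, even when all actors share it, the problem is PPAD-complete for some constant $\varepsilon$, and on some network renegotiation fails to converge from almost every stable start. When links have their own exchange rates, the dividing line is risk neutrality. Affine utilities admit a fully polynomial approximation scheme, while every other utility makes the problem PPAD-complete at rates arbitrarily close to one. The PPAD-hard instances are not bipartite; bipartite networks always admit an approximation scheme.
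\end{abstract}

\section{Introduction}

In this paper we ask when actors who exclusively choose partners in a network can settle the terms of their exchanges. Mani, Ozdaglar and Pentland \cite{MOP} study the negatively connected networks of Cook and Emerson \cite{CE} under general preferences, and prove that bipartite networks have pair-wise stable exchanges. Stability usually leaves a continuum of terms open. To predict who gains how much, network exchange theory adds the requirement of \emph{balance} \cite{Ro,CY}: each pair follows the Nash bargaining solution, with the best alternatives in the network as disagreement payoffs. We classify the smooth, increasing and concave utilities of money for which balanced exchanges can be found. The stakes are bounded, a stable matching is given, and each link transfers money at a constant exchange rate. The classification is as follows, where $\varepsilon$ is the permitted imbalance.

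\begin{center}
\begin{tabular}{l|l|l}
Absolute risk aversion & All rates equal to one & Link-specific rates\\ \hline
identically zero & polynomial \cite{KT} & polynomial in $1/\varepsilon$\\
nondecreasing, not identically zero & polynomial in $\log(1/\varepsilon)$ & PPAD-complete\\
decreasing somewhere & PPAD-complete & PPAD-complete
\end{tabular}
\end{center}

Each hardness entry holds for every single utility in its row, shared by all actors, with a constant $\varepsilon$ and a bound on the stakes that depend on the utility. The line in the first column can also be drawn without complexity theory. Absolute risk aversion is nondecreasing if and only if damped renegotiation converges from every stable start on every network. It is also nondecreasing if and only if the balanced outcomes on each stable matching of each bipartite network form a connected set. Decreasing absolute risk aversion has been the customary assumption since Pratt \cite{Pr}, so standard utilities such as $\log(1+x)$ fall on the intractable side.

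For linear utilities and rates equal to one, Kleinberg and Tardos \cite{KT} compute balanced outcomes in polynomial time, and Azar et al.\ \cite{Az} prove that local renegotiation converges. Bayati et al.\ \cite{Ba} and Kanoria \cite{Ka} obtain convergence from nonexpansiveness, also for unequal bargaining powers. We use their argument once we have identified the utilities for which it applies. In all these works a pair's division is a linear function of its outside options. For non-transferable utility, Moldovanu \cite{Mo} proves that balanced outcomes exist in bipartite markets. Chakraborty, Kearns and Khanna \cite{CKK} give an approximation scheme for bipartite networks in a related model with nonlinear utilities and no exclusivity. To our knowledge, the complexity of exclusive exchange on general networks was not known for nonlinear utilities or for link-specific rates.

Two observations drive our results. First, the total sensitivity of a Nash bargain to the two outside options can exceed one exactly when absolute risk aversion decreases somewhere. Second, although every link constrains both of its ends, a difference in risk aversion between partners lets a link carry influence in one direction only. Together they turn four actors into an amplifier. For risk-neutral actors we show that no choice of exchange rates amplifies imbalances, provided each actor's imbalance is measured against her own margin over her outside option. The $\log(1/\varepsilon)$ bound uses the algorithm for deterministic discounted games in the recent preprint of Lu, Xiao and Fang \cite{LXF}. None of our other results depends on that preprint.

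The paper proceeds as follows. Section 2 gives the model and analyzes a single bargain, and section 3 defines balance and renegotiation. Section 4 treats the tractable cases, and section 5 constructs the amplifying networks. In section 6 we state the two classification theorems.

\section{Model}

In this section we describe the network and the actors. We then compute how a bilateral bargain responds to its outside options.

\subsection{Network}

A {\bf network} is a simple undirected graph $(V,E)$ on $n$ actors, with two numbers $w_{ij},w_{ji}\in(0,W]$ for each link $ij$. The bound $W$ is a fixed integer. Each actor exchanges with at most one neighbor. If $i$ and $j$ exchange, they choose {\bf payoffs} $x_i,x_j\ge0$, measured in money, with
\[
x_i+\rho_{ij}x_j=w_{ij},\qquad\text{where }\rho_{ij}=w_{ij}/w_{ji}.
\]
We call $\rho_{ij}$ the {\bf exchange rate}. The network is {\bf at par} if all rates equal one.

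A {\bf utility} is a $C^3$ function $u:[0,\infty)\to\mathbb R$ with $u'>0$ and $u''\le0$. Its {\bf absolute risk aversion} is $A_u=-u''/u'$. Each actor has a utility from a fixed finite set $\mathcal U$. For algorithms and for membership in PPAD we assume that the weights are rational, and that $u$ and $u'$ can be evaluated on $[0,W]$ to $k$ bits in time polynomial in $k$. All norms are maximum norms.

Bipartite networks at par arise from the two-good model of \cite{MOP} when its indifference curves are straight. Suppose that endowments are ample and every actor values the other good at twice her own. An exchange of amounts $m_i,m_j$ then yields the gains $2m_j-m_i$ and $2m_i-m_j$. Their sum is $m_i+m_j$, so $w_{ij}$ is the capacity of the link. We allow non-bipartite networks as well.

\subsection{Bilateral Bargaining}

Let two actors with utilities $u,v$ divide a sum $w$ at par. Their outside options form a point of the triangle $\Delta=\{(a,b):a,b\ge0,\ a+b\le w\}$. The {\bf Nash payoff} of the first actor is
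\[
\varphi(a,b)=\operatorname*{arg\,max}_{a\le x\le w-b}\ \bigl(u(x)-u(a)\bigr)\bigl(v(w-x)-v(b)\bigr).
\]
A link with another exchange rate reduces to this case by a change in one actor's unit of money. Counting money in units of $\mu$ replaces $u$ by $y\mapsto u(\mu y)$, whose absolute risk aversion is $\mu A_u(\mu y)$.

Following Aumann and Kurz \cite{AK}, we express the bargain through
\[
h_u(x,a)=\frac{u(x)-u(a)}{u'(x)}.
\]
We also put
\[
J_u(x,a)=\frac1{u'(x)}\int_a^x\bigl(A_u(t)-A_u(x)\bigr)u'(t)\,dt .
\]

\begin{proposition}\label{prop:nash}
The function $\varphi$ is Lipschitz on $\Delta$ and is $C^2$ where the surplus $\Sigma=w-a-b$ is positive. At such a point let $x=\varphi(a,b)$, $y=w-x$, $p=\partial\varphi/\partial a$ and $q=-\partial\varphi/\partial b$.
\begin{enumerate}
\item The payoff $x$ is the unique solution in $[a,w-b]$ of $h_u(x,a)=h_v(w-x,b)$.
\item We have $p,q>0$ and $p+q-1=\bigl(J_u(x,a)+J_v(y,b)\bigr)/D$ for some $D\ge2$.
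\item For fixed $u,v,w$ we have $p,q=\frac12+O(\Sigma)$ and $p+q=1+O(\Sigma^2)$, uniformly on $\Delta$.
\item If $A_u$ and $A_v$ are nondecreasing, then $\varphi$ is $1$-Lipschitz on $\Delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The logarithm of the Nash product is strictly concave and tends to $-\infty$ at both ends of $[a,w-b]$. Its first-order condition gives claim 1. We have $\partial_xh_u=1+A_u(x)h_u$ and $\partial_ah_u=-u'(a)/u'(x)$. By the implicit function theorem $\varphi$ is $C^2$, with
\[
p=\frac{u'(a)}{u'(x)D},\qquad q=\frac{v'(b)}{v'(y)D},\qquad
D=2+A_u(x)h_u(x,a)+A_v(y)h_v(y,b).
\]
Since $u'(a)-u'(x)=\int_a^xA_u(t)u'(t)\,dt$, we get
\[
u'(a)/u'(x)=1+A_u(x)h_u(x,a)+J_u(x,a).
\]
Adding the same identity for $v$ gives claim 2. Claim 3 follows because $h_u,h_v=O(\Sigma)$ and, as $A_u,A_v$ are $C^1$, $J_u,J_v=O(\Sigma^2)$. The bounds $a\le\varphi\le w-b$ give continuity at $\Sigma=0$. The derivatives are bounded, so $\varphi$ is Lipschitz. In claim 4 we have $J_u,J_v\le0$, and hence $p+q\le1$.
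\end{proof}

The difference of the two sides in claim 1 has derivative $D\ge2$ in $x$. Thus $\varphi$ can be evaluated to $k$ bits in polynomial time by bisection.

\section{Solution Concept}

Fix a matching $M$ and write $i'$ for the partner of $i$. An {\bf outcome} on $M$ is a vector $x\ge0$ with $x_i+\rho_{ii'}x_{i'}=w_{ii'}$ for matched $i$ and $x_i=0$ for unmatched $i$. The {\bf outside option} and the {\bf margin} of $i$ are
\[
\alpha_i(x)=\max\Bigl(0,\ \max_{ik\in E\setminus M}(w_{ik}-\rho_{ik}x_k)\Bigr),
\qquad \sigma_i(x)=x_i-\alpha_i(x).
\]
The outcome is {\bf stable} if all margins are nonnegative. This is the pair-wise stability of \cite{MOP}. The stable outcomes on $M$ form a polytope $K$ that does not depend on the utilities. We call $M$ stable if $K\neq\emptyset$. At par, if any matching is stable, then the stable matchings are exactly the maximum weight matchings \cite{KT}.

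For $x\in K$, let $F_i(x)$ be the Nash payoff of $i$ against $i'$ when their outside options are $\alpha_i(x)$ and $\alpha_{i'}(x)$. For unmatched $i$ put $F_i(x)=0$.

\begin{defn}
An outcome $x\in K$ is {\bf $\varepsilon$-balanced} if $\|F(x)-x\|\le\varepsilon$, and {\bf balanced} if $F(x)=x$. The {\bf balancing problem} asks for an $\varepsilon$-balanced outcome, given a network, the utility of each actor, a stable matching and $\varepsilon\in(0,1)$. {\bf Renegotiation} with damping $\kappa\in(0,\frac13]$ is the iteration of $T(x)=(1-\kappa)x+\kappa F(x)$.
\end{defn}

Renegotiation is the edge rebalancing of \cite{Ka} with the Nash payoff as its target. As in that paper, damping preserves stability.

\begin{Lemma}\label{lem:basic}
The maps $H(x)=\frac12(x+F(x))$ and $T$ send $K$ into $K$. Every stable matching carries a balanced outcome, and the balancing problem is in PPAD.
\end{Lemma}

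\begin{proof}
The vector $F(x)$ is an outcome with $F_i(x)\ge x_i-\sigma_i$. For $ik\in E\setminus M$ let $\ell(x)=x_i+\rho_{ik}x_k-w_{ik}$. Then
\begin{equation}\label{eq:recip}
\sigma_i(x)\le\ell(x)\qquad\text{and}\qquad\rho_{ik}\sigma_k(x)\le\ell(x).
\end{equation}
Hence $\ell(F(x))\ge-\ell(x)$, and so $\ell(H(x))\ge0$. Also $T(x)=(1-2\kappa)x+2\kappa H(x)\in K$. Brouwer's theorem gives a fixed point of $H$.

The map $H$ can be approximated in polynomial time, and the logarithm of its Lipschitz constant is polynomially bounded. Finding an approximate fixed point of such a self-map of a rational polytope is in PPAD \cite{EY}.
\end{proof}

\section{Networks in Which Balanced Exchanges Can Be Found}

\subsection{Nondecreasing Absolute Risk Aversion}

In this subsection the network is at par and $A_u$ is nondecreasing for every $u\in\mathcal U$. Each $\alpha_i$ is then $1$-Lipschitz. By proposition \ref{prop:nash}, so are $F$, $H$ and $T$.

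\begin{proposition}\label{prop:conv}
Renegotiation converges to a balanced outcome from every start in $K$. The iterate at time $t$ is $\varepsilon$-balanced for all $t\ge4W^2/(\kappa\varepsilon^2)$. The set of balanced outcomes on $M$ is connected.
\end{proposition}

\begin{proof}
Let $H$ be a nonexpansive self-map of a compact convex set $K$ in a normed space, and let $x^{t+1}=(1-\theta)x^t+\theta H(x^t)$ with $0<\theta<1$. Then $x^t$ converges to a fixed point \cite{Is}, and by \cite{BB}
\[
\|H(x^t)-x^t\|\le\operatorname{diam}(K)/\sqrt{\pi\theta(1-\theta)t}.
\]
Taking $\theta=2\kappa$ gives $\|F(x^t)-x^t\|\le2W/\sqrt{\kappa t}$. The map $\lim_tT^t$ is $1$-Lipschitz and sends the convex set $K$ onto the balanced outcomes. They therefore form a connected set.
\end{proof}

For high accuracy we use deterministic discounted games. Such a game is a finite directed graph with rewards on its arcs and a discount factor $\vartheta\in(0,1)$. The value of each vertex is the maximum or the minimum, as the vertex prescribes, over its outgoing arcs of the reward plus $\vartheta$ times the value of the head. For rational data in binary, optimal strategies, and hence the values, can be computed in polynomial time \cite[Theorem 2]{LXF}. Strategy iteration computes them in time polynomial in the input size and $1/(1-\vartheta)$ \cite{HMZ}.

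\begin{proposition}\label{prop:poly}
The balancing problem can be solved in time polynomial in the input size and $\log(1/\varepsilon)$, given a subroutine for deterministic discounted games with $\vartheta=1-\varepsilon/(12W)$.
\end{proposition}

We solve coarse versions of the problem and refine each one at its own solution. Fan and Kim \cite{FK} use the same kind of progress argument for the ARRIVAL problem.

\begin{proof}
Fix a rational $x^0\in K$. Put $\beta=\vartheta^3$ and $\delta=\varepsilon(1-\beta)/48$. With $\gamma=(1-\beta)/(1+\beta)$, the map $(1-\gamma)H+\gamma x^0$ is a contraction of $K$. Its fixed point satisfies
\[
x^*=\beta F(x^*)+(1-\beta)x^0,\qquad\|F(x^*)-x^*\|\le(1-\beta)W\le\varepsilon/4 .
\]

For matched $i$ write $F_i(x)=\varphi_i(P_i(x))$, where $P_i=(\alpha_i,\alpha_{i'})$. In the plane we use the coordinates $\xi^\pm(a,b)=a\pm b$, in which the norm is $\frac12|\xi^+|+\frac12|\xi^-|$. Truncate both arguments to $[0,w_{ii'}]$, and then truncate $\xi^+$ at $w_{ii'}$ while keeping $\xi^-$ fixed. This is a $1$-Lipschitz retraction onto $\Delta$, and it extends $\varphi_i$ to a nonnegative $1$-Lipschitz function on $\mathbb R^2$.

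For each matched $i$ and each sign we keep a finite set $B_i^\pm$, initially $\{-2W,2W\}$. Let $Q_i$ be the grid of points $g$ with $\xi^+(g)\in B_i^+$ and $\xi^-(g)\in B_i^-$. Compute rationals $\psi_i(g)\ge0$ within $\delta$ of $\varphi_i(g)$, and form the McShane extension
\[
\hat\varphi_i(P)=\min_{g\in Q_i}\bigl(\psi_i(g)+\|P-g\|\bigr).
\]
It is $1$-Lipschitz, and it is within $\delta$ of $\varphi_i$ on $Q_i$. Consider the system
\begin{equation}\label{eq:coarse}
x_i=\beta\hat\varphi_i(P_i(x))+(1-\beta)x_i^0\qquad(i\text{ matched}),
\end{equation}
in which the matched coordinates are independent real variables and the others are zero. By contraction it has a unique solution. The solution is nonnegative, so $P_i(x)\in[0,W]^2$.

System \eqref{eq:coarse} is a discounted game. Its right sides and their negatives are trees of minima and maxima of depth three, whose leaves have the form $C+\beta y$ with $C$ a constant and $y\in\{0,\pm x_k\}$. Introduce vertices for $x_i$ and $-x_i$, and an absorbing vertex of value zero. Let the players descend the tree in three moves, the last of which has reward $C/\vartheta^2$ and leads to $y$. The values at $x_i$ and $-x_i$ solve \eqref{eq:coarse} and its negative, by uniqueness of the values.

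A round of the algorithm has three steps.
\begin{enumerate}
\item Solve \eqref{eq:coarse} for $x$, and find a nearest point $\tilde x\in K$ by linear programming.
\item Estimate $\|F(\tilde x)-\tilde x\|$ to within $\varepsilon/4$. Return $\tilde x$ if the estimate is at most $3\varepsilon/4$.
\item For each $i$ and each sign, choose a closed interval between consecutive points of $B_i^\pm$ that contains $\xi^\pm(P_i(x))$. If it is longer than $\delta$, add its midpoint to $B_i^\pm$.
\end{enumerate}
Any returned point is $\varepsilon$-balanced. Call a round productive if, for some $i$ and some sign, the interval of step 3 is longer than $\delta$ and contains $\xi^\pm(P_i(x^*))$. A number lies in at most two dyadic intervals of each length. Hence only $O(n\log(W/\delta))$ rounds are productive, and it suffices to show that any other round returns.

In such a round, each chosen interval either has length at most $\delta$ or has an endpoint between $\xi^\pm(P_i(x))$ and $\xi^\pm(P_i(x^*))$. Taking a suitable endpoint for each sign gives $g\in Q_i$ with
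\[
\|P_i(x)-g\|+\|g-P_i(x^*)\|\le\|P_i(x)-P_i(x^*)\|+2\delta .
\]
Comparing $\hat\varphi_i$ and $\varphi_i$ at $g$ gives $|\hat\varphi_i(P_i(x))-\varphi_i(P_i(x^*))|\le\|x-x^*\|+3\delta$. Therefore $\|x-x^*\|\le3\delta/(1-\beta)=\varepsilon/16$. It follows that $\|\tilde x-x^*\|\le\varepsilon/8$ and $\|F(\tilde x)-\tilde x\|\le\varepsilon/2$, so the round returns. All grids and numbers have polynomial size.
\end{proof}

\subsection{Risk Neutrality and Arbitrary Exchange Rates}

With exchange rates, $F$ can expand the maximum norm by an arbitrary factor. We instead compare the movement of each actor with her own current margin.

\begin{proposition}\label{prop:affine}
If all utilities are affine, then the balancing problem can be solved in time polynomial in the input size and $1/\varepsilon$, on every network and for all exchange rates.
\end{proposition}

\begin{proof}
Change the actors' units so that the links of $M$ are at par. We will reach $|F_i(x)-x_i|\le(\varepsilon/W)w_{ii'}$, a condition that does not depend on the units. For matched $i$ we now have
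\[
F_i=\tfrac12(w_{ii'}+\alpha_i-\alpha_{i'}),\qquad F_i(x)-x_i=\tfrac12(\sigma_{i'}-\sigma_i).
\]
For unmatched $k$ put $k'=k$. Then $\sigma_k=0$ on $K$, and the second identity still holds.

An option of a matched actor $i$ is one of the affine functions $w-\rho x_k$ in the definition of $\alpha_i$. The zero option has $w=\rho=0$. The slack $\ell(x)=x_i+\rho x_k-w$ of an option satisfies \eqref{eq:recip}. Let $m$ be the total number of options. For each option choose a maximizer of its slack over $K$, and let $x^0$ be the average of these $m$ points. Then
\begin{equation}\label{eq:center}
\ell(x^0)\ge\ell(x)/m\qquad\text{for every option and every }x\in K.
\end{equation}
Put $\gamma=\varepsilon/(2W)$ and $\theta=\frac14$. Starting at $x^0$, iterate
\[
x^+=x+\theta v(x),\qquad v(x)=F(x)-x+\gamma(x^0-x).
\]
The point $x^+$ is a convex combination of $x$, $H(x)$ and $x^0$, so it lies in $K$. Note that $v_{k'}=-v_k$ for all $k$.

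We claim that if $\nu\ge0$ and $v_i(x)\le\nu\sigma_i(x)$ for all $i$, then
\begin{equation}\label{eq:decay}
v_i(x^+)\le\nu(1-\theta\gamma/m)\,\sigma_i(x^+)\qquad\text{for all }i.
\end{equation}
This is trivial for unmatched actors, so let $i$ be matched. Quantities without an argument are evaluated at $x$. Let $w-\rho x_k$, with slack $\ell$, be a best option of $i$ at the new point $x^+$. Let $\tilde w-\tilde\rho x_l$ be a best option of $i'$ at the old point $x$. Then
\begin{align*}
\alpha_i(x^+)-\alpha_i&\le-\theta\rho v_k=\theta\rho v_{k'}\le\nu\theta\rho\sigma_{k'},\\
\alpha_{i'}-\alpha_{i'}(x^+)&\le\theta\tilde\rho v_l\le\nu\theta\tilde\rho\sigma_l\le\nu\theta\sigma_{i'},
\end{align*}
where the last step is \eqref{eq:recip}. Now $v_i(x^+)$ equals $(1-\theta-\theta\gamma)v_i$ plus half the sum of the two left sides. Hence
\[
v_i(x^+)\le\nu\Lambda,\qquad
\Lambda=(1-\theta-\theta\gamma)\sigma_i+\tfrac\theta2(\sigma_{i'}+\rho\sigma_{k'}).
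\]
On the other hand, by \eqref{eq:recip} and \eqref{eq:center},
\begin{align*}
\sigma_i(x^+)=\ell(x^+)
&=(1-\theta\gamma)\ell(x)+\theta\gamma\,\ell(x^0)
+\tfrac\theta2(\sigma_{i'}-\sigma_i)+\tfrac\theta2\rho(\sigma_{k'}-\sigma_k)\\
&\ge\Lambda+\theta\gamma\,\ell(x^0)\ \ge\ \Lambda+\theta\gamma\,\sigma_i(x^+)/m .
\end{align*}
This proves \eqref{eq:decay}.

At $x^0$, a transfer of $\sigma_{i'}$ from $i'$ to $i$ preserves stability and raises every slack of $i$ by $\sigma_{i'}$. So \eqref{eq:center} gives $\sigma_{i'}(x^0)\le m\sigma_i(x^0)$, and we may start with $\nu=m$. After $\lceil(4m/\gamma)\ln(m/\gamma)\rceil$ steps we have $v_i\le\gamma\sigma_i\le\gamma w_{ii'}$ for all matched $i$. The same bound holds for $-v_i=v_{i'}$. Hence $|F_i(x)-x_i|\le2\gamma w_{ii'}$, as required.

Each step applies an affine map whose coefficients have a common denominator of polynomial length. The iteration can therefore be carried out exactly in polynomial time.
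\end{proof}

\subsection{Bipartite Networks}

The next statement uses the familiar monotone iteration for two-sided markets (see \cite{Ro,CKK}). We include it to locate the boundary of our hardness results.

\begin{proposition}\label{prop:bip}
On bipartite networks the balancing problem can be solved in time polynomial in the input size and $1/\varepsilon$, for all utilities and exchange rates.
\end{proposition}

\begin{proof}
Call the actors on one side buyers, and describe outcomes by the payoffs of the matched buyers. Each constraint of $K$ either bounds a single variable or has the form $x_i\ge ax_k+b$ with $a>0$. So $K$ has a least point, which linear programming finds. Moving a single pair toward its Nash payoffs preserves stability. Hence $F_i(x)\ge x_i$ for all buyers at the least point.

By proposition \ref{prop:nash}, each buyer's $F_i$ is nondecreasing in the buyers' payoffs. Estimate each $(F_i(x)-x_i)/w_{ii'}$ to within $\varepsilon/(4W)$. While some estimate exceeds $3\varepsilon/(4W)$, raise that buyer's $x_i/w_{ii'}$ by $\varepsilon/(2W)$. Stability and the inequalities $F_i(x)\ge x_i$ persist. After at most $2nW/\varepsilon$ steps the outcome is $\varepsilon$-balanced.
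\end{proof}

\section{Amplifying Networks}

In this section all actors have the same utility $u$. We first find a bargain that magnifies small changes in its outside options. We then connect copies of this bargain into circuits and rings.

\subsection{Amplifiers}

Consider a bargain between a {\bf sender} and a {\bf receiver}. We count the receiver's money in units of $\mu$, so that her utility is $v(y)=u(\mu y)$. In these units the two divide $w=c+d$ at par. We want them to obtain $c$ and $d$, with margins $s$ and $r$. Let $\varphi,p,q$ be as in proposition \ref{prop:nash}.

\begin{defn}
An {\bf amplifier} for $u$ consists of positive rationals $\mu,\lambda,c,d,s$ and a real $r$, with $\lambda\ge1$, $s<c$ and $\lambda s<r<d$, such that:
\begin{enumerate}
\item[(A1)] $\varphi(c-s,d-r)=c$.
\item[(A2)] The numbers $\bar p=p(c-s,d-r)$ and $\bar q=\lambda q(c-s,d-r)$ satisfy $\bar p+\bar q>1$.
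\item[(A3)] Both $p$ and $\lambda q$ lie in $[0.49,0.51]$ wherever the surplus is in $(0,2(s+r)]$.
\end{enumerate}
\end{defn}

The inequality $\lambda s<r$ will make influence run in one direction. We obtain it from the known disadvantage of the more risk-averse bargainer \cite{KRS}.

\begin{Lemma}\label{lem:amp}
If $A_u$ is not nondecreasing, then $u$ has an amplifier with $\mu=\lambda=1$. If $u$ is not affine, then it has amplifiers with $\mu$ and $\lambda$ arbitrarily close to $1$.
\end{Lemma}

\begin{proof}
By Taylor's formula, $h_u(c,c-s)=s+\frac12A_u(c)s^2+O(s^3)$, and likewise for $v$. So for fixed $\mu,c,d$ and small $s$, condition (A1) has a solution
\[
r=s+\tfrac12\delta s^2+O(s^3),\qquad\delta=A_u(c)-A_v(d).
\]
By claim 3 of proposition \ref{prop:nash}, (A3) holds for small $s$ whenever $\lambda=1+O(s)$.

In the first case, choose rationals $0<c<d$ in an open interval on which $A_u'<0$, and take $\mu=\lambda=1$. Then $\delta>0$, so $r>s$ for small $s$. Both $J_u(c,c-s)$ and $J_u(d,d-r)$ are positive, which gives (A2).

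In the second case, choose a rational $c>0$ with $A_u(c)>0$, any rational $\mu\in(0,1)$, and $d=c/\mu$. Then $\delta=(1-\mu)A_u(c)>0$. Take a rational $\lambda$ between $1+\delta s/8$ and $1+\delta s/4$. For small $s$ we have $\lambda s<r$ and
\[
\bar p+\bar q=1+(\lambda-1)\,q(c-s,d-r)+O(s^2)>1.\qedhere
\]
\end{proof}

For the rest of the section we fix an amplifier. Its {\bf gain} is $g=\bar q/(1-\bar p)>1$. We also fix a rational $\zeta>0$ such that
\[
e:=10\zeta\le\min\{1/500,\ (g-1)/60\}.
\]
In particular, $\bar p+\bar q-2\zeta>1$.

\subsection{Units and Wires}

Let $\tau>0$ be a small rational, and let $\hat r$ satisfy $|\hat r-r|\le\zeta\tau$. A {\bf unit} is a path $R_1S_1S_2R_2$ of two receivers and two senders, with one pendant actor attached to each of the four.
\begin{itemize}
\item The links $S_1R_1$ and $S_2R_2$ have weight $c+d$. They are the unit's links in $M$.
\item The link $S_1S_2$ has weight $2c-s$.
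\item The pendant link of a sender has weight $c-s-\tau$.
\item The pendant link of a receiver $R$ has weight $d-\hat r+\lambda\tau f_R$, where $f_R\in\{-1,0\}$ is her {\bf floor}.
\end{itemize}
A pendant counts money in the unit of her neighbor, and in the chosen units all these links are at par.

A {\bf wire} with {\bf offset} $o\in\{0,\pm\frac12\}$ is a link between a sender $S$ and a receiver $R$ of another unit. On this link $R$ would obtain
\[
d-\hat r+\lambda\tau o-\lambda(x_S-c)
\]
when $S$ obtains $x_S$. An {\bf amplifying network} consists of units and wires. In actual money its exchange rates are $1$, $\mu$, $\lambda\mu$ and their reciprocals.

We describe an outcome on $M$ by the coordinates $z_S=(x_S-c)/\tau$ of the senders. The {\bf input} of a receiver $R$ is
\[
I_R=\max\bigl(f_R,\ \max_{\text{wires }SR}(o-z_S)\bigr).
\]
We write $\bar S$ for the other sender in the unit of $S$. We also put $\omega=(r-\hat r)/(\lambda\tau)$, so that $|\omega|\le\zeta$.

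\begin{Lemma}\label{lem:net}
For all sufficiently small $\tau$, the following hold in every amplifying network.
\begin{enumerate}
\item Every $z$ with $\|z\|\le3$ describes a stable outcome in which all links outside $M$ have positive slack. For each sender $S$ with partner $R$ this outcome satisfies
\[
(F_S(x)-c)/\tau=p_S\max(-1,-z_{\bar S})-q_S(I_R+\omega),
\]
for some $p_S,q_S\in[0.49,0.51]$, depending on $x$, that are within $\zeta$ of $\bar p$ and $\bar q$.
\item Every $\zeta\tau$-balanced outcome has $\|z\|\le3$.
\item In the coordinates $z$, the map $F$ is $1.02$-Lipschitz on $K$.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $\|z\|\le3$, each link outside $M$ has slack $s+O(\tau)$ or $r+O(\tau)$, where a wire is measured at its receiver. This gives the first sentence of claim 1.

Now let $x$ be any stable outcome. A receiver has $\alpha_R=d-r+\lambda\tau(I_R+\omega)$. A wire from $S$ to a receiver whose partner is $S^*$ offers $S$ the amount
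\[
c-s+\tau(o+z_{S^*}/\lambda-\Gamma),\qquad\Gamma=(\hat r/\lambda-s)/\tau .
\]
Since $r>\lambda s$, we have $\Gamma\ge5$ for small $\tau$. Thus $\alpha_S=c-s+\tau C_S$, where
\[
C_S=\max\bigl(-1,\ -z_{\bar S},\ \max_{\text{wires at }S}(o+z_{S^*}/\lambda-\Gamma)\bigr).
\]
Because $C_S,I_R\ge-1$, the surplus of each matched pair is at most $2(s+r)$ for small $\tau$. This condition defines a convex part of $\Delta$. Both $C_S$ and $I_R$ are $1$-Lipschitz in $z$, so (A3) gives claim 3.

Integrating the derivative of $\varphi$ along the segment from $(c-s,d-r)$ to $(\alpha_S,\alpha_R)$, and using (A1) and (A3), we get
\begin{equation}\label{eq:mean}
(F_S(x)-c)/\tau=p_SC_S-q_S(I_R+\omega),\qquad p_S,q_S\in[0.49,0.51].
\end{equation}
Here $p_S$ and $q_S$ are the averages of $p$ and $\lambda q$ on the segment. If $\|z\|\le3$, the wire terms in $C_S$ are below $-1$. The segment then has length $O(\tau)$, so claim 1 follows from the continuity of $p$ and $q$.

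For claim 2 put $Z=\|z\|$. Both $C_S$ and $I_R$ lie in $[-1,Z+\frac12]$, and they enter \eqref{eq:mean} with opposite signs. A $\zeta\tau$-balanced outcome therefore has
\[
Z\le0.51(Z+\tfrac12)+0.51+2\zeta,
\]
which gives $Z\le3$.
\end{proof}

We fix such a $\tau$. If the network is at par, then $M$ is its only stable matching. Indeed, at $z=0$ only the links of $M$ are tight and their payoffs are positive, so $M$ is the unique maximum weight matching.

For each unit define the {\bf signals}
\[
y_1=-z_{S_1},\qquad y_2=z_{S_2},\qquad X_1=I_{R_1},\qquad X_2=-I_{R_2}.
\]
We call $y_1,y_2$ the outputs of the unit. By lemma \ref{lem:net}, every $\zeta\tau$-balanced outcome satisfies
\begin{equation}\label{eq:unit}
\bigl|y_1-\bar qX_1-\bar p\min(1,y_2)\bigr|\le e,\qquad
\bigl|y_2-\bar qX_2-\bar p\max(-1,y_1)\bigr|\le e .
\end{equation}
These relations are invariant under $(y_1,y_2,X_1,X_2)\mapsto(-y_2,-y_1,-X_2,-X_1)$.

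A unit can be fed by a preceding unit, whose actors and signals we mark by primes, in two ways. Both use floors $-1$ and offsets $0$. A {\bf straight connection} has the wires $S_1'R_1$ and $S_2'R_2$, so that
\[
X_1=\max(-1,y_1'),\qquad X_2=\min(1,y_2').
\]
A {\bf crossed connection} has the wires $S_2'R_1$ and $S_1'R_2$, so that
\[
X_1=\max(-1,-y_2'),\qquad X_2=\min(1,-y_1').
\]

\subsection{Circuits}

A {\bf chain} consists of a first unit followed by $\lceil20/(g-1)\rceil$ further units, joined by straight connections. In the first unit, $R_1$ has floor $-1$, while $R_2$ has floor $0$ and no wire, so that $X_2=0$. The {\bf value} of the chain is $1$ if both outputs of its last unit are at least $1$. It is $0$ if both are at most $-1$, and it is $\bot$ otherwise.

\begin{Lemma}\label{lem:chain}
In a $\zeta\tau$-balanced outcome, a chain has value $1$ if its first unit has $X_1\ge\frac12$, and value $0$ if its first unit has $X_1\le-\frac12$.
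\end{Lemma}

\begin{proof}
Consider the first unit. If $X_1\ge\frac12$, then \eqref{eq:unit} gives
\[
y_1\ge0.245+\bar p\min(1,y_2)-e,\qquad y_2\ge\bar py_1-e .
\]
If $y_2\ge1$, then $y_1\ge0.7$. Otherwise $(1-\bar p^2)y_1\ge0.245-2e$, so $y_1\ge0.24$ and $y_2\ge0.1$.

If $X_1\le-\frac12$, then
\[
y_1\le-0.245+\bar py_2+e,\qquad y_2\le\bar p\max(-1,y_1)+e .
\]
If $y_1\le-1$, then $y_2\le-0.4$. Otherwise the same calculation gives $y_1\le-0.24$ and $y_2\le-0.1$.

Now suppose that both outputs of some unit are at least $t\in[0.1,1]$. The next unit has $X_1,X_2\ge t$, so its smaller output $y$ satisfies $y\ge\bar qt+\bar p\min(1,y)-e$. Hence either $y\ge1$, or
\[
y\ge gt-3e\ge t+(g-1)/20 .
\]
By induction, both outputs of the last unit are at least $1$. Negative outputs propagate in the same way, by the symmetry of \eqref{eq:unit}.
\end{proof}

We reduce from the problem {\sc Pure-Circuit} of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM}. An instance has nodes and gates. Each gate involves three distinct nodes, each node is the output of exactly one gate, and cycles are allowed. One must give every node a value in $\{0,1,\bot\}$ subject to two rules.
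\begin{itemize}
\item A NAND gate has two inputs and one output. The output is $1$ if some input is $0$, and it is $0$ if both inputs are $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal it.
\end{itemize}
This problem is PPAD-complete, even with bounded degree \cite[Corollary 2.2 and Remark 2]{DFHM}.

\begin{proposition}\label{prop:hard}
Finding a $\zeta\tau$-balanced outcome is PPAD-hard on amplifying networks of bounded degree whose weights come from a fixed finite set of rationals.
\end{proposition}

\begin{proof}
Take $\hat r$ rational, and build one chain for each node. Write $y_1^a,y_2^a$ for the outputs of the last unit of node $a$. For each node we wire the receiver $R_1$ of its first unit according to the gate that produces the node.

For the output of a NAND gate with inputs $a,b$, use wires with offset $0$ from the senders $S_2$ of the last units of $a$ and $b$. Then $X_1=\max(-1,-y_2^a,-y_2^b)$. This is at least $1$ if some input has value $0$, and it equals $-1$ if both inputs have value $1$.

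For the two outputs of a PURIFY gate with input $a$, use wires from the sender $S_1$ of the last unit of $a$, with offsets $\frac12$ and $-\frac12$. The two chains then have $X_1=\max(-1,y_1^a\pm\frac12)$. If $a$ has value $1$, both numbers are at least $\frac12$. If $a$ has value $0$, both are at most $-\frac12$. In every case the first is at least $\frac12$ or the second is at most $-\frac12$, according to the sign of $y_1^a$.

By lemma \ref{lem:chain}, the values of the chains in any $\zeta\tau$-balanced outcome satisfy all gates. Every constant depends only on the amplifier, and the network has linear size.
\end{proof}

\subsection{Rings}

We now take $\hat r=r$, so that $\omega=0$. Choose $L\ge3$ with $\bar p+\bar q\cos(\pi/L)>1$. The {\bf straight ring} is a cycle of $L$ units with straight connections. The {\bf twisted ring} is the same cycle with exactly one connection crossed. In both, $z=0$ is balanced by (A1). The straight ring is bipartite, with the actors $S_1,R_2$ on one side and $R_1,S_2$ on the other.

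\begin{proposition}\label{prop:ring}
On the twisted ring, $z=0$ is the only balanced outcome on $M$. For every $\kappa\in(0,\frac13]$, renegotiation fails to converge there from almost every start in $K$. On the straight ring, the set of balanced outcomes on $M$ is disconnected.
\end{proposition}

Here ``almost every'' refers to Lebesgue measure in the coordinates $z$, in which $K$ has full dimension.

\begin{proof}
By lemma \ref{lem:net}, in a balanced outcome every unit satisfies
\begin{equation}\label{eq:exact}
y_1=q_1X_1+p_1\min(1,y_2),\qquad y_2=q_2X_2+p_2\max(-1,y_1),
\end{equation}
with coefficients in $[0.49,0.51]$ and $p_k+q_k>1$. Call a unit positive if its outputs are nonnegative and not both zero. Define negative units likewise.

Suppose that $X_1,X_2\ge0$ are not both zero. The smaller output $y$ satisfies $y\ge p_k\min(1,y)$ for some $k$, so $y\ge0$. Then \eqref{eq:exact} shows that both outputs are strictly positive. The symmetric statement holds for negative signals. Thus a straight connection passes on the sign of a unit, and a crossed connection reverses it.

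If no unit is positive or negative, then each unit has $y_1=y_2=0$ or $y_1y_2<0$. In either case \eqref{eq:exact} gives $|y_k|\le0.51|X_k|\le0.51\|z\|$, and so $z=0$. On the twisted ring no unit can have a sign, since the sign would return reversed. Hence $z=0$ is the only balanced outcome there.

Near $z=0$ the map $F$ is $C^2$. On the twisted ring its derivative at $0$ sends $(y_k^{j})$, for $1\le j\le L$ and $k=1,2$, to
\[
\bigl(\bar q\,y_k^{j-1}+\bar p\,y_{3-k}^{j}\bigr),\qquad\text{where }y_k^{0}=-y_{3-k}^{L}.
\]
The vector $y_k^{j}=\exp(\mathrm i\pi j/L)$ is an eigenvector with eigenvalue $\bar p+\bar q\exp(-\mathrm i\pi/L)$, whose real part exceeds $1$. So the derivative of $T$ also has an eigenvalue of modulus greater than $1$.

By claim 3 of lemma \ref{lem:net}, $\|T(z)-T(\tilde z)\|\ge(1-2.02\kappa)\|z-\tilde z\|$ on $K$. Thus $T$ is a local diffeomorphism at $0$, and preimages of null sets under $T$ are null. By the center-stable manifold theorem \cite[Theorem III.7]{Sh}, the points whose forward orbits stay in a small neighborhood of $0$ lie on a $C^1$ disc $\mathcal D$ of positive codimension. A convergent orbit has a balanced limit, which must be $0$. It therefore starts in the null set $\bigcup_{t\ge0}T^{-t}(\mathcal D)$.

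On the straight ring, a nonzero balanced outcome has all outputs strictly positive or all strictly negative. Consider the positive case, and let $y$ be the least output. If $y<1$, then \eqref{eq:exact} gives $y\ge(p_k+q_k)y>y$, a contradiction. The negative case is symmetric. So $z=0$ is an isolated balanced outcome.

It is not the only one. The box in which all outputs lie in $[1,3]$ is contained in $K$. By claim 1 of lemma \ref{lem:net}, $F$ maps it to outcomes whose outputs lie in $[1,2.04]$. By Brouwer's theorem the box contains a balanced outcome.
\end{proof}

\section{Classification of the Utilities for Which Balanced Exchanges Can Be Found}

We now state the two classification theorems. Utilities are as defined in section 2.1, and $\mathcal U$ is a nonempty finite set of them.

\begin{Theorem}\label{thm:par}
For networks at par with utilities from $\mathcal U$, the following are equivalent.
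\begin{enumerate}
\item Every $u\in\mathcal U$ has nondecreasing absolute risk aversion.
\item For every $W$, every network and every stable matching, renegotiation converges from every stable start.
\item For every $W$, every bipartite network and every stable matching, the set of balanced outcomes is connected.
\end{enumerate}
If these conditions hold, then for every fixed $W$ renegotiation is $\varepsilon$-balanced after $O(1/(\kappa\varepsilon^2))$ rounds, whatever the size of the network. With the algorithm of \cite{LXF} as a subroutine, the balancing problem is solvable in time polynomial in the input size and $\log(1/\varepsilon)$. Without it, the problem is solvable in time polynomial in the input size and $1/\varepsilon$.

If they fail, then there are constants $W$ and $\varepsilon>0$ for which the balancing problem is PPAD-complete. This holds even when all actors have the same utility, the degrees are bounded and the stable matching is unique. There is also a network with a unique balanced outcome on which renegotiation fails to converge from almost every stable start.
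\end{Theorem}

\begin{proof}
Under condition 1, proposition \ref{prop:conv} gives conditions 2 and 3 and the bound on the rounds. Proposition \ref{prop:poly} gives the two running times, using \cite{LXF} and \cite{HMZ} respectively.

If condition 1 fails for some $u$, then lemma \ref{lem:amp} gives an amplifier with $\mu=\lambda=1$. Its networks are at par, and each has a unique stable matching. Proposition \ref{prop:hard} and lemma \ref{lem:basic} give PPAD-completeness. Proposition \ref{prop:ring} refutes conditions 2 and 3 and gives the last statement.
\end{proof}

\begin{Theorem}\label{thm:rates}
Consider networks with link-specific exchange rates and utilities from $\mathcal U$.
\begin{enumerate}
\item If every $u\in\mathcal U$ is affine, then for every fixed $W$ the balancing problem is solvable in time polynomial in the input size and $1/\varepsilon$.
\item Otherwise, for every $\eta>0$ there are constants $W$ and $\varepsilon>0$ for which the balancing problem is PPAD-complete. This holds even when all actors have the same utility, the degrees are bounded and all exchange rates are within $\eta$ of one.
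\end{enumerate}
\end{Theorem}

\begin{proof}
Claim 1 is proposition \ref{prop:affine}. For claim 2, take a utility in $\mathcal U$ that is not affine. By lemma \ref{lem:amp} it has an amplifier for which $\mu$, $\lambda\mu$ and their reciprocals are within $\eta$ of one. Now apply proposition \ref{prop:hard} and lemma \ref{lem:basic}.
\end{proof}

Thus actors with exponential utilities, even with different coefficients, always renegotiate their way to balance in a network at par. Arbitrarily small differences in exchange rates make their problem PPAD-complete. For actors with utility $\log(1+x)$ it is PPAD-complete already at par. The constant $\varepsilon$ in these statements depends on the utility and on $\eta$, and we have not tried to make it large.

\section{Conclusion}

We have classified the smooth concave utilities of money for which balanced exclusive exchanges can be found on a given stable matching. At par the condition is nondecreasing absolute risk aversion, and with link-specific exchange rates it is risk neutrality. We leave open whether the dependence on $1/\varepsilon$ in propositions \ref{prop:affine} and \ref{prop:bip} can be made logarithmic.

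\end{document}
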